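# Structured Convex Optimization under Submodular Constraints in Time Sublinear in the Number of Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagano and Kawahara showed that a separable quadratic function can be minimized over the base polyhedron of a generalized graph cut function by a parametric flow computation. Their bound, and its later improvements, are at least linear in the number of edges. In this paper, we consider directed graphs given as sums of complete bipartite blocks with rank-one capacities. If the blocks have total size $L$ and the data are integers bounded by $C$, we solve the problem exactly and deterministically in $L^{1+o(1)}\log^{O(1)}C$ time. Every graph has such a description of linear size, while the number of edges can be of order $L^2$. The bound cannot be obtained by replacing the blocks with sparse graphs, even approximately. We give applications to dense subgraphs of geometric graphs, proximal methods and fully connected random fields.

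## 1 Introduction

Separable convex minimization over a base polyhedron underlies several methods in machine learning. Its quadratic case, the lexicographically optimal base problem [8], gives the proximal operators of structured regularizers [2] and the dense decomposition of a graph [17].

The problem is much easier when the submodular function comes from a graph. Nagano and Kawahara [16, Theorem 7] treated the generalized graph cut functions of Jegelka, Lin and Bilmes [12]. For a graph with $N$ nodes and $M$ edges, they obtained the bound $O(NM\log(N^2/M))$ from the parametric flow algorithm of Gallo, Grigoriadis and Tarjan [9].

For integer data this has since been improved. Axiotis et al. [1] reduced parametric minimum cuts to polylogarithmically many maximum flow computations. A maximum flow can be found in $M^{1+o(1)}$ time [6], also deterministically [3], and a recent preprint of Wice [20] gives near-linear expected time. Thus the problem is solvable in time nearly linear in $M$.

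Many graphs in applications, however, are far larger than their descriptions. Examples are intersection graphs of geometric objects, images in which each pixel interacts with a large window, and kernel graphs. These are sums of a small amount of complete bipartite structure. When the edges have no capacities, a complete bipartite block can be replaced by a star, which leads to fast matching algorithms [7, 4]. With edge capacities this replacement is invalid. Kolmogorov [14] handled such blocks implicitly, saving memory but taking time at least quadratic in their size. Veldt, Benson and Kleinberg [19] gave sparse approximate graphs for concave functions of cardinality, but a directed bipartite block has no such approximation (Lemma 3).

In this paper, we replace $M$ by the total size $L$ of the blocks. Our main result, Theorem 9, solves the problem of [16] exactly in

$$L^{1+o(1)}\log^{O(1)}C$$

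time. Since an edge is itself a block, this covers every generalized graph cut function with integer capacities. For polynomially bounded data, it improves on the bounds above by a polynomial factor whenever $L\le M^{1-\Omega(1)}$. To our knowledge the bound is new even for a single minimum cut (Theorem 8). Unlike the bound of [16], it is weakly polynomial, and it gives no gain over [1, 20] on graphs without large blocks.

The method has two parts. First, a block is approximated by a small network whose capacities depend on the flow: each entering or leaving edge may carry a multiple of the square root of the total flow through the block. We solve this problem approximately with the potential reduction technique of Chen et al. [6] and the minimum-ratio cycle data structure of [5]. Second, we rearrange the flow inside each block, by a weighted version of Ryser's construction [18], so that the residual graph again has a short block description. Repeatedly approximating a residual problem is also the strategy of [1].

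The paper is organized as follows. Section 2 recalls the problem and the results that we use. Section 3 defines block-structured functions, and Section 4 gives applications. Section 5 develops the approximate flow algorithm, and Section 6 derives the exact algorithms. Section 7 contains concluding remarks.

## 2 Submodular functions and convex optimization problems

We fix notation and state two known results.

### 2.1 Convex optimization over a base polyhedron

Let $V=\{1,\dots,n\}$, and write $x(S)=\sum_{i\in S}x_i$. The base polyhedron of a submodular function $f:2^V\to\mathbb R$ with $f(\varnothing)=0$ is

$$\mathrm B(f)=\{x\in\mathbb R^V: x(S)\le f(S)\ (\forall S\subseteq V),\ x(V)=f(V)\}.$$

For a positive vector $b$, we consider the problem

$$\min_{x\in \mathrm B(f)}\ \sum_{i\in V}\frac{x_i^2}{b_i}. \tag{1}$$

When $f$ is nondecreasing, several other separable objectives have the same solution [16, Theorem 1].

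**Lemma 1** (Fujishige [8]; see also [16, Section 5.1]). *Let $x^*$ be the solution of (1). For each real $\alpha$, the maximal minimizer of $f-\alpha b$ is $\{i:x_i^*\le\alpha b_i\}$. Each ratio $x_i^*/b_i$ equals $(f(S')-f(S))/b(S'\setminus S)$ for two consecutive sets $S\subset S'$ of this chain.*

### 2.2 Minimum-ratio cycles

A *circulation* is a real vector on the edges of a directed graph that is conserved at every node. Given positive lengths $\ell$, put $\|d\|_\ell=\sum_a\ell_a|d_a|$. We use the fully dynamic minimum-ratio cycle data structure in the following form, which includes the maintenance of the flow.

**Theorem 2** (Chen, Kyng, Liu, Meierhans and Probst Gutenberg [5]). *There is $\eta=m^{-o(1)}\le 1$ with the following property. Let a graph with at most $m$ edges carry a circulation $\xi$, lengths $\ell$ and gradients $g$, and fix $q,\delta>0$. Suppose that all these numbers have $\log^{O(1)}m$ bits. After $m^{1+o(1)}$ preprocessing time, a deterministic data structure supports the following operations in $m^{o(1)}$ amortized time.*

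- *Update: read $\xi_a$ for a given edge $a$, and replace $\ell_a$ and $g_a$.*
- *Step: either certify that $g^\top d\ge-q\|d\|_\ell$ for every circulation $d$, or add to $\xi$ a circulation $d$ with $\|d\|_\ell\le\delta$ and $g^\top d\le-\eta q\delta$. In the latter case, report an amortized $m^{o(1)}$ edges, including every edge $a$ for which $\ell_a\xi_a$ has changed by more than $\delta$ since its last update.*

Flows are kept in fixed point with $\log^{O(1)}m$ bits. They are changed along cycles, so conservation is exact.

## 3 Block-structured submodular functions

In this section, we describe the input and show that it has no sparse substitute.

### 3.1 Graphs given by blocks

Consider the node set $\{s,t\}\cup\mathcal V$, where $\mathcal V=V\cup U$ and $U$ is a set of auxiliary nodes. A *block* $(A,B,u,v)$ consists of two nonempty node sets and positive weights $u_i$ $(i\in A)$ and $v_j$ $(j\in B)$. It stands for the edges $(i,j)\in A\times B$ with capacities $u_iv_j$. The sets $A$ and $B$ may intersect, since loops cross no cut. Different blocks may contain parallel edges.

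Let $\mathcal G$ be the graph formed by a family of blocks. Its *size* is

$$L=|\mathcal V|+2+\sum_{\text{blocks}}(|A|+|B|).$$

We assume that all weights and all $b_i$ are integers at most $C$, where $C\ge2$. The graph has at most $L^2/4$ edges, and its total capacity is less than $L^2C^2$.

For $X\subseteq\mathcal V$, let $\kappa(X)$ be the capacity of the edges leaving $\{s\}\cup X$. The generalized graph cut function of $\mathcal G$ is

$$\gamma(S)=\min_{W\subseteq U}\kappa(S\cup W)\qquad(S\subseteq V).$$

It is submodular [12, 16], and we study (1) with $f=\gamma-\gamma(\varnothing)$. A modular function can be added, up to a constant, by edges at $s$ and $t$.

### 3.2 Blocks have no sparse substitutes

One might hope to replace each block by a small graph with auxiliary nodes and then apply a fast flow algorithm. The next lemma, proved in the appendix, rules this out.

**Lemma 3.** *Let $A,B$ be disjoint sets of size $k$, and let $h(S)=|S\cap A|\,|B\setminus S|$. Let $\gamma$ be a generalized graph cut function on $A\cup B$ generated by a graph with $m$ edges. If $h\le\gamma\le\rho h$, then $m\ge k^2/\rho$. If $\gamma-h$ is modular up to a constant, then $m\ge k^2/2-2k$.*

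## 4 Applications

We list some consequences of Theorems 8 and 9. In each case the explicit graph may have $\Theta(n^2)$ edges.

### 4.1 Finding dense subgraphs

For an undirected graph, let $\theta(S)$ be the number of edges inside $S$. The minimum norm base of $-\theta$ gives the dense decomposition and, in particular, a densest subgraph [17]. The function $-2\theta$ is the cut function minus the modular degree function. Hence a partition of the ordered adjacent pairs into blocks of total size $L$ gives the exact decomposition in $L^{1+o(1)}$ time.

Intersection of axis-parallel boxes in $\mathbb R^d$ is a dominance relation in $\mathbb R^{2d}$, so a range tree gives $L=O(n\log^{2d}n)$. For unit disks, Katz and Sharir [13] construct a partition with $L=O(n^{4/3}\log n)$ within the same time bound. We obtain exact algorithms with running time $n^{1+o(1)}$ for boxes in fixed dimension and $n^{4/3+o(1)}$ for unit disks. For disks, Har-Peled and Rahul [10] gave near-linear time approximation algorithms for the densest subgraph.

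### 4.2 Proximal methods and co-segmentation

The penalty

$$\Omega(\beta)=\sum_{\text{blocks}}\ \sum_{(i,j)\in A\times B}u_iv_j\max\{\beta_i-\beta_j,0\}$$

is the Lovász extension of a block-structured cut function. Its proximal operator is therefore an instance of (1) [2]. For example, consider fused regularization that joins every pixel to all pixels in a square window around it. With polynomially bounded integer data, its proximal operator can be evaluated exactly in $n^{1+o(1)}$ time for any window width.

The co-segmentation terms $-c|S\cap A||S\cap B|$ of Hochbaum and Singh [11] are single blocks up to a modular function. For such terms on supports $Q$, the bound of Kolmogorov [14] is $O((n+\sum|Q|^2)(n+\sum|Q|)\log C)$. Ours is $(n+\sum|Q|)^{1+o(1)}\log^{O(1)}C$.

### 4.3 Fully connected random fields

Let $q_1,\dots,q_n\in\mathbb R^d$ with $d$ fixed, and let $|a_i|\le C$. A binary random field with Gaussian interactions [15] has the energy

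$$a(S)+\sum_{i\in S,\ j\notin S}e^{-\|q_i-q_j\|^2}.$$

Fix $0<\varepsilon\le1/2$. Divide space into unit cubes, and let $o_i\in[0,1)^d$ be the offset of $q_i$ in its cube. Pairs of cubes at distance more than $O(\sqrt{\log(n/\varepsilon)})$ can be ignored. On each remaining pair, the kernel factors as $u_iv_j\exp(2o_i^\top o_j)$, where $u_iv_j\le1$ and $u_i,v_j\le(n/\varepsilon)^{O(1)}$.

Truncate the power series of the exponential at degree $O(\log(n/\varepsilon))$. Each monomial is nonnegative and gives one block. After rounding the weights, Theorem 8 finds a set within $\varepsilon$ of the minimum energy in $n^{1+o(1)}\log^{O(1)}(C/\varepsilon)$ time.

## 5 A framework for approximate flows in block-structured graphs

A *uniform network* is a family of triples $(A,B,c)$, each standing for the edges $A\times B$ with common capacity $c$. Let $\lambda$ be an upper bound on its size. The flow in a block is a matrix $z$, which we never store. We store only its *margins*, that is, its vectors of row sums and column sums. The margins determine the net flow at every node.

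In this section, we approximate the maximum flow of a uniform network within a polylogarithmic factor.

### 5.1 The hub network

For each triple $(A,B,c)$ and each pair of powers of two $k\le|A|$ and $l\le|B|$, create a *hub*. It consists of

- a new directed path with $|A|+|B|$ edges;
- an *entry edge* from each $i\in A$ to the first node of the path;
- an *exit edge* from the last node of the path to each $j\in B$.

Pair each entry or exit edge $e$ with its own path edge $e'$. Set $c_e=cl/k$ for entry edges and $c_e=ck/l$ for exit edges. Finally, add a *return edge* from $t$ to $s$, indexed by $0$. The resulting *hub network* has $O(\lambda\log^2\lambda)$ edges.

A circulation $\xi$ is *admissible* if it is nonnegative and

$$\xi_e^2\le c_e\,\xi_{e'}\qquad\text{for every pair }(e,e'). \tag{2}$$

All path edges of a hub carry the same amount, namely the total flow through the hub. The path serves only to give every constraint its own two edges. Let $K=O(\log^2\lambda)$ be a power of two that bounds the number of hubs of any triple.

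**Lemma 4.** *(a) An admissible circulation $\xi$ gives, in linear time, the margins of a flow of value $\xi_0/K$ in the uniform network.*

*(b) If the uniform network has a flow of value $\nu\ge 0$, then there is an admissible circulation with $\xi_0=\nu$.*

*Proof.* (a) Consider a hub with total flow $F>0$, entry flows $\mu_i$ and exit flows $\mu'_j$. The matrix $z_{ij}=\mu_i\mu'_j/F$ has margins $(\mu,\mu')$. By (2),

$$z_{ij}\le\sqrt{(cl/k)F}\sqrt{(ck/l)F}\,/F=c.$$

Add these matrices over the hubs of each triple and divide by $K$.

(b) Fix a triple. Let $Z$ be the set of margins of matrices in $[0,c]^{A\times B}$. Let $Z_{kl}$ be the set of nonnegative entry and exit flows $(\mu,\mu')$ of the hub $(k,l)$ that have equal sums and satisfy (2). These sets are compact and convex. It suffices to prove

$$Z\subseteq\sum_{k,l}Z_{kl}, \tag{3}$$

because the flow of each triple can then be distributed over its hubs without changing the net flow at any node.

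We compare the maxima of a linear function $y^\top\mu-y'^\top\mu'$ on the two sides. Number $A$ so that $y$ is nonincreasing and $B$ so that $y'$ is nondecreasing. Then $D_{ij}=y_i-y'_j$ is nonincreasing in both indices. Write $D^+=\max\{D,0\}$. Grouping the indices into ranges $k\le i<2k$ and $l\le j<2l$ shows that the maximum over $Z$ is

$$c\sum_{i,j}D_{ij}^+\le\sum_{k,l}c\,kl\,D_{kl}^+.$$

The matrix equal to $c$ on $\{1,\dots,k\}\times\{1,\dots,l\}$ and zero elsewhere has total $ckl$. Its nonzero row sums are $cl$ and its nonzero column sums are $ck$, so its margins lie in $Z_{kl}$. There the linear function has value $c\sum_{i\le k,\,j\le l}D_{ij}\ge c\,kl\,D_{kl}$. Also $0\in Z_{kl}$. Thus the maximum over $Z_{kl}$ is at least $c\,kl\,D_{kl}^+$, which proves (3). ∎

### 5.2 The potential reduction algorithm

Suppose that the capacities lie between $\lambda^{-O(1)}$ and $\lambda^{O(1)}$. First delete the nodes that lie on no walk from $s$ to $t$, and the triples left with an empty side. This takes linear time and preserves the maximum flow value. If $t$ is unreachable, that value is zero. Otherwise the hub network is now strongly connected.

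Let $m=O(\lambda\log^2\lambda)$, with $m\ge\lambda$, bound its number of edges. Choose a power of two $H=m^{O(1)}$ such that $H\ge\max\{m,16\}$ and $1/H\le c_e\le H$ for all $e$. Put

$$p=10\log_2H,\qquad \tau=\frac1{64p^4},\qquad \Lambda=\frac{10m}{\tau}.$$

For a circulation $\xi$ that is positive on all edges $a\ne0$, define

$$\pi_e=\Big(\frac{\xi_e^2}{c_e\xi_{e'}}\Big)^p,\qquad \beta_a=\xi_a^{-1/p},\qquad 
\Phi(\xi)=-\Lambda\xi_0+\sum_{(e,e')}\pi_e+\sum_{a\ne0}\beta_a .$$

The barrier $\beta_a$ is that of [6]. The terms $\pi_e$ enforce (2) approximately. The gradient $g$ of $\Phi$ is

$$g_0=-\Lambda,\qquad g_e=\frac{2p\pi_e-\beta_e/p}{\xi_e},\qquad g_{e'}=-\frac{p\pi_e+\beta_{e'}/p}{\xi_{e'}}.$$

We use the lengths

$$\ell_0=\Lambda,\qquad \ell_a=\frac{2(p\pi_e+\beta_a)}{\xi_a}\quad(a\in\{e,e'\}).$$

**Initial point.** Close every edge into a cycle through $s$, using an in-tree and an out-tree. Send $H^{-4}$ units around each cycle. The resulting circulation is computable in linear time, and its values lie in $[H^{-4},3mH^{-4}]$. Hence $\pi_e\le1$, $\beta_a\le2$ and $\Phi\le3m$.

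**Invariants.** The algorithm will decrease $\Phi$, change $\Lambda\xi_0$ by at most one per step, and stop as soon as $\xi_0\ge\tau/2$. Therefore

$$\sum\pi_e+\sum\beta_a=\Phi+\Lambda\xi_0\le9m \tag{4}$$

throughout. Since $(9m)^{1/p}\le2$, this implies

$$\xi_e^2\le2c_e\xi_{e'}. \tag{5}$$

The total flow $F$ of a hub then satisfies $F\le m\sqrt{2HF}$, so $F\le H^4$. Together with (4), we get, for $a\ne0$,

$$(9m)^{-p}\le\xi_a\le H^4,\qquad \beta_a\ge\tfrac12,\qquad \ell_a\ge1/\xi_a. \tag{6}$$

In particular, $\log^{O(1)}m$ bits suffice for all quantities.

**Lemma 5.** *Suppose that there is an admissible circulation $\xi^*$ with $\xi^*_0=1$. If $\xi$ satisfies (4) and $\xi_0<\tau/2$, then $d=\tau\xi^*-\xi$ is nonzero and satisfies $g^\top d\le-\|d\|_\ell/(4p)$.*

*Proof.* For $a\ne0$ put $r_a=\tau\xi_a^*/\xi_a\ge0$, so that $d_a=\xi_a(r_a-1)$. Fix a pair $(e,e')$, write $\pi=\pi_e$, and put

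$$T_e=p\pi(1+r_{e'})+\frac1p\sum_{a\in\{e,e'\}}\beta_a(1+r_a).$$

Condition (2) for $\xi^*$ gives $r_e^2\pi^{1/p}\le\tau r_{e'}$. Using $\pi^{1-1/(2p)}\le\pi+1$, $2\sqrt{r_{e'}}\le1+r_{e'}$ and $\beta_{e'}\ge1/2$, we obtain

$$2p\pi r_e\le2p\,\pi^{1-1/(2p)}\sqrt{\tau r_{e'}}\le\frac{(\pi+1)(1+r_{e'})}{8p}\le\frac{T_e}4 .$$

The contribution of the pair to $g^\top d$ is therefore

$$2p\pi r_e-T_e+\frac{2(\beta_e+\beta_{e'})}p\le-\frac34T_e+\frac{2(\beta_e+\beta_{e'})}p .$$

Its contribution to $\|d\|_\ell$ is at most

$$\sum_{a\in\{e,e'\}}2(p\pi+\beta_a)(1+r_a)\le\frac{T_e}4+2pT_e\le3pT_e .$$

Put $T_0=\Lambda(\tau-\xi_0)\ge5m$. The return edge contributes $-T_0$ to $g^\top d$ and $T_0$ to $\|d\|_\ell$. By (4) and $p\ge40$, we have $2\sum\beta_a/p\le18m/p\le T_0/4$. With $T=T_0+\sum T_e$, it follows that $g^\top d\le-3T/4$ and $\|d\|_\ell\le3pT$. ∎

We run the data structure of Theorem 2 with $q=1/(8p)$ and $\delta=c_0\eta/p^2$, where $c_0$ is a sufficiently small constant. Whenever an edge is reported, we read the flows on both edges of its pair and update their lengths and gradients. The data of the return edge never change. We repeat steps until $\xi_0\ge\tau/2$ or a certificate is returned.

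**Lemma 6.** *For a uniform network of size at most $\lambda$ with capacities between $\lambda^{-O(1)}$ and $\lambda^{O(1)}$, one can, in $\lambda^{1+o(1)}$ time, either conclude correctly that the maximum flow value is less than one, or find the margins of a flow of value $\Omega(1/\log^6\lambda)$.*

*Proof.* Let $\bar\xi$ be the flows last read, and let $\bar g,\bar\ell$ be the stored data. By (6) and the reporting rule, $|\xi_a-\bar\xi_a|\le\delta\bar\xi_a$ for $a\ne0$ before each step. The step changes $\xi_a$ by at most another $\delta\bar\xi_a$, so positivity is preserved.

Within relative distance $2\delta$ of $\bar\xi$, each of $\pi_e$, $\beta_a$ and $1/\xi_a$ changes by a factor $1\pm O(p\delta)$. Each of the two summands of $g_a$ is at most $\ell_a$ in absolute value. Throughout the step we therefore have

$$|g_a-\bar g_a|\le O(p\delta)\,\bar\ell_a,\qquad \ell_a=(1\pm O(p\delta))\,\bar\ell_a. \tag{7}$$

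These estimates also absorb the rounding of $\bar g$ and $\bar\ell$.

Suppose that the maximum flow value is at least one. By Lemma 4(b), Lemma 5 and (7), some nonzero circulation $d$ has $\bar g^\top d\le-\|d\|_{\bar\ell}/(5p)$. No certificate can then be returned. Thus a certificate justifies the first conclusion.

Otherwise, integrating (7) along a step shows that $\Phi$ changes by at most

$$-\eta q\delta+O(p\delta^2)\le-\eta q\delta/2 .$$

The step changes $\Lambda\xi_0$ by at most $\delta\le1$, so the invariants hold. As long as $\xi_0<\tau/2$, we have $-5m\le\Phi\le3m$. There are thus $O(m/(\eta q\delta))=m^{1+o(1)}$ steps, each taking $m^{o(1)}$ amortized time including updates.

At termination, $\xi/2$ is admissible by (5). Lemma 4(a) gives a flow of value at least $\tau/(4K)$. ∎

## 6 Efficient algorithms for structured convex minimization problems

We now return to the graph $\mathcal G$ of Section 3. To apply Lemma 6 repeatedly, we need a short description of its residual graph. We write $\tilde O$ for bounds that hide powers of $\log(LC)$.

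### 6.1 Residual graphs with short descriptions

A pair $(\mu,\mu')$ is *realizable* for a block $(A,B,u,v)$ if it is the pair of margins of a matrix with $0\le z_{ij}\le u_iv_j$. Replacing $z$ by another realization changes neither flow conservation nor the flow value. We use this freedom as follows.

**Lemma 7.** *Let $(\mu,\mu')$ be realizable, with entries that are multiples of $2^{-w}$, and let $k=|A|+|B|$. There are an order of $A$ and a realization $z$ with the following property. Each column $j$ is divided into intervals of rows on which $z_{ij}/u_i$ is constant, and there are $O(k)$ intervals in total. This description can be found with $O(k\log^2k)$ operations on numbers of $O(w+\log(kC))$ bits.*

*Proof.* Put $r_i=\mu_i/u_i$, and order the rows so that $r_i$ is nonincreasing. Fix a column $j$. We claim that some realization satisfies

$$z_{ij}/u_i=\min\{v_j,\max\{r_i-\theta,0\}\}\qquad(i\in A) \tag{8}$$

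for a real number $\theta$.

Choose a realization that minimizes $\sum_iu_i\hat r_i^{\,2}$, where $\hat r_i=r_i-z_{ij}/u_i$. Suppose that $z_{ij}<u_iv_j$, $z_{i'j}>0$ and $\hat r_i>\hat r_{i'}$. Since $\hat r_i=\sum_{l\ne j}z_{il}/u_i$, some column $l\ne j$ has $z_{il}/u_i>z_{i'l}/u_{i'}$. In particular, $z_{il}>0$ and $z_{i'l}<u_{i'}v_l$. Increase $z_{ij}$ and $z_{i'l}$, and decrease $z_{il}$ and $z_{i'j}$, by the same small amount. This preserves the margins and decreases the objective, a contradiction.

Hence there is $\theta$ such that $\hat r_i\le\theta$ whenever $z_{ij}<u_iv_j$, and $\hat r_i\ge\theta$ whenever $z_{ij}>0$. This is (8).

Every entry in (8) is monotone in $\theta$, so the column is determined by its sum $\mu'_j$. We can therefore fill this column, replace $r$ by $\hat r$, and continue with realizable margins. The map $r_i\mapsto\hat r_i$ is nondecreasing, so the row order is preserved.

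Maintain the rows in consecutive groups of equal $r_i$, starting from singletons. In (8), a prefix of the groups has value $v_j$ and a suffix has value zero. The groups in between all get $\hat r_i=\theta$, and we merge them. If there are $h$ such groups, the column uses at most $h+2$ intervals, and the number of groups drops by $\max\{h-1,0\}$. The total number of intervals is at most $|A|+3|B|$.

Store the groups in a balanced search tree that supports subtraction on a prefix and prefix sums of $u_i$ and $u_ir_i$. The column sum for a given $\theta$ is then evaluated in $O(\log k)$ operations. Binary search over the breakpoints $r_i$ and $r_i-v_j$, followed by one linear equation, determines $\theta$.

Finally, the total $\sum u_ir_i$ of each group remains a multiple of $2^{-w}$. Indeed, a prefix group loses an integer, and the merged group loses $\mu'_j$ minus an integer. This bounds the sizes of the numbers. ∎

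Given the margins of a flow in $\mathcal G$, apply Lemma 7 to every block. An interval $I$ of column $j$ with value $\zeta$ gives, for each $i\in I$, two residual edges:

- the edge $(i,j)$ with capacity $u_i(v_j-\zeta)$;
- the edge $(j,i)$ with capacity $\zeta u_i$.

Split $I$ into $O(\log k)$ intervals of a fixed binary tree over the rows. For each tree interval, collect the columns that use it into one forward block and one backward block, omitting zero weights. The tree intervals have total length $O(k\log k)$. Thus the residual graph, which has at most $L^2$ edges, is given exactly by blocks of size $O(L\log L)$.

Let $\Delta\ge1/(8L^2)$ be a power of two. We form a uniform network $\mathcal R_\Delta$ from the residual graph in three steps.

1. Round all row and column weights down to powers of two, and split the blocks according to the rounded weights.
2. Discard the triples with capacity less than $\Delta/(8L^2)$.
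3. Lower every capacity greater than $\Delta$ to $\Delta$.

Weights below $\Delta/(8L^2C)$ can be discarded before splitting, so only $O(\log(LC))$ weight classes occur. Hence $\mathcal R_\Delta$ has size $\tilde O(L)$ and is built in $\tilde O(L)$ arithmetic operations.

Rounding loses a factor of less than four. The discarded edges thus have total residual capacity at most $\Delta/2$. If a cut has residual capacity at least $\Delta$, then either it contains an edge of capacity $\Delta$ in $\mathcal R_\Delta$, or its capacity there is at least $(\Delta-\Delta/2)/4$. Consequently,

$$\text{residual maximum flow}\ \ge\Delta\quad\Longrightarrow\quad\text{maximum flow of }\mathcal R_\Delta\ \ge\Delta/8. \tag{9}$$

A flow in $\mathcal R_\Delta$ is feasible in the residual graph. Adding its forward margins to those of the original blocks, and subtracting its backward margins, therefore gives realizable margins again.

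### 6.2 Computing the maximal minimum cut

---

**Algorithm** MC($\mathcal G$)

*Input:* A graph given by blocks with integer weights.
*Output:* The source side of its maximal minimum $s$-$t$ cut.

1: Set all margins to zero. Let $\Delta$ be the least power of two that is at least $L^2C^2$.

2: Build $\mathcal R_\Delta$ and apply Lemma 6, taking $\Delta/8$ as the unit of flow.

3: If a flow is found, update the margins and go to step 2.

4: If $\Delta>1/(4L^2)$, halve $\Delta$ and go to step 2.

5: Return the set $Y$ of nodes that cannot reach $t$ along edges of capacity $\Delta$ in $\mathcal R_\Delta$.

---

**Theorem 8.** *For a graph given by blocks of size $L$ with integer weights at most $C$, the maximal minimum $s$-$t$ cut can be computed deterministically in $L^{1+o(1)}\log^{O(1)}C$ time.*

*Proof.* In units of $\Delta/8$, the capacities of $\mathcal R_\Delta$ lie in $[L^{-2},8]$. So Lemma 6 applies with a bound $\lambda=\tilde O(L)$ satisfying $\lambda\ge L$.

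Call the maximum flow value minus the current value the *gap*. By (9), the gap is less than $\Delta$ whenever step 4 is reached. Hence it is always at most $2\Delta$. Each execution of step 3 that finds a flow reduces the gap by $\Omega(\Delta/\log^6\lambda)$. There are $O(\log(LC))$ values of $\Delta$, so step 2 is executed $\tilde O(1)$ times.

The margins change only by adding and subtracting fixed-point numbers of $\tilde O(1)$ bits. Thus $w=\tilde O(1)$ in Lemma 7. The search in step 5 scans each triple once. This proves the time bound.

At the end, every minimum cut has residual capacity equal to the gap, which is less than $\Delta$. No edge of capacity $\Delta$ in $\mathcal R_\Delta$ leaves its source side, so that side is contained in $Y$. In particular $s\in Y$, while $t\notin Y$.

Conversely, no edge of capacity $\Delta$ in $\mathcal R_\Delta$ leaves $Y$. Every residual edge leaving $Y$ therefore has capacity less than $4\Delta\le1/L^2$. The capacity of $Y$ in $\mathcal G$ thus exceeds the current flow value by less than one. As cut capacities are integers, $Y$ is a minimum cut. ∎

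### 6.3 Solving the convex problem

It remains to search over the parameter. We use bisection with contraction, as in [9, 1], and check that contraction preserves the block structure.

For real $\alpha$, let $X_\alpha$ be the maximal minimizer of $\kappa(X)-\alpha b(X\cap V)$ over $X\subseteq\mathcal V$. By submodularity, $X_\alpha\subseteq X_{\alpha'}$ whenever $\alpha\le\alpha'$. The set $X_\alpha\cap V$ is the maximal minimizer of $f-\alpha b$.

The term $-\alpha b$ is represented, up to a constant, by edges $(s,i)$ of capacity $\alpha b_i$ if $\alpha>0$. If $\alpha<0$, we use edges $(i,t)$ of capacity $-\alpha b_i$. Hence $X_\alpha$ is given by a maximal minimum cut.

Suppose that $X_\alpha$ and $X_{\alpha'}$ are known, and put $Z=X_{\alpha'}\setminus X_\alpha$. For parameters between $\alpha$ and $\alpha'$, we may contract $X_\alpha$ into $s$ and $\mathcal V\setminus X_{\alpha'}$ into $t$. In each block:

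- the nodes of $A$ on the source side become one row, with their total weight;
- the nodes of $B$ on the sink side become one column, with their total weight;
- the other rows and columns outside $Z$ cross no cut and are deleted.

Blocks that do not meet $Z$ contribute constants and are deleted as well. The contracted graph has weights at most $LC$. Its size is linear in $|Z|$ plus the number of occurrences of nodes of $Z$ in the original blocks.

**Theorem 9.** *Let $\gamma$ be the generalized graph cut function of a graph given by blocks of size $L$. Suppose that the weights and the entries of $b$ are positive integers at most $C$. Then problem (1) with $f=\gamma-\gamma(\varnothing)$ can be solved exactly and deterministically in*

$$L^{1+o(1)}\log^{O(1)}C$$

*time.*

*Proof.* Let $R$ be the least power of two exceeding $L^2C^2$. By Lemma 1, each ratio $x_i^*/b_i$ lies in $(-R,R)$ and is a fraction with denominator at most $b(V)$.

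Compute $X_{-R}$ and $X_R$ by Theorem 8, and start a recursion on $(-R,R]$. A call on $(\alpha,\alpha']$ receives the contracted graph on $Z=X_{\alpha'}\setminus X_\alpha$. By Lemma 1, $Z\cap V$ consists of the elements whose ratios lie in this interval. If $Z\cap V$ is empty, the call ends.

If $\alpha'-\alpha<1/b(V)^2$, the interval contains only one fraction with denominator at most $b(V)$. We find it by continued fractions. It is the common ratio of the elements of $Z\cap V$.

Otherwise, we compute the maximal minimum cut at the midpoint and recurse on both halves. The midpoint is dyadic with $O(\log(LC))$ bits. Multiplying the row weights by its denominator gives integer weights bounded by $(LC)^{O(1)}$, so Theorem 8 applies. The two new graphs are obtained from the current one with a linear number of operations.

The recursion has depth $O(\log(LC))$. At each depth the sets $Z$ are disjoint, so the graphs have total size $O(L)$. Summing the bound of Theorem 8 completes the proof. ∎

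## 7 Concluding remarks

We have shown that the cost of quadratic minimization under graph cut constraints is governed by the size of a block description of the graph, which can be as small as the square root of the number of edges. The result is theoretical, and we have not implemented the algorithm. The factor $L^{o(1)}$ comes only from Theorem 2; the other overheads are polylogarithmic. We leave open whether this factor can be removed, and whether there is a strongly polynomial bound that is almost linear in $L$.

## Appendix: Proof of Lemma 3

Suppose that $h\le\gamma\le\rho h$. Since $\gamma(A)\ge k^2$, there is a flow of value at least $k^2$ from $\{s\}\cup A$ to $B\cup\{t\}$. It decomposes into at most $m$ paths and cycles. Hence there is a path from some $i\in\{s\}\cup A$ to some $j\in B\cup\{t\}$ on which every edge has capacity at least $k^2/m$.

Put $S=(\{i\}\cap A)\cup(B\setminus\{j\})$. Then $h(S)\le1$. Every cut in the definition of $\gamma(S)$ separates $i$ from $j$, and so contains an edge of this path. Thus $k^2/m\le\gamma(S)\le\rho$.

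For the second statement, add at most $2k$ edges at $s$ and $t$ to cancel the modular part. The new function is $h$ plus a constant. Since $\min h=0$, that constant is the maximum flow value. The residual graph of a maximum flow therefore generates $h$ exactly, and it has at most $2(m+2k)$ edges. The first statement with $\rho=1$ gives $2(m+2k)\ge k^2$. ∎
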